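# Dimension-Free Global Optimization for Exponential Family PCA and Low-Rank Matrix Factorization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guo and Schuurmans stated that regularized exponential family principal component analysis (PCA) is equivalent to a concave maximization over one dual matrix. The equivalence can fail, even for Gaussian data. We prove a replacement that needs no eigengap and keeps the rank constraint exactly. Let $k$ be the rank, $\beta$ the regularization weight and $\lambda$ a bound on the variance of the family. Then $\exp(O(\lambda k^2/(\beta\varepsilon)))$ dual matrices determine the optimum to relative error $\varepsilon$, whatever the size of the data. A deterministic algorithm finds them, together with a matching factorization, using that many gradient and eigenvector computations. The result extends to every smooth strongly convex matrix loss. For small $\varepsilon$ the exponent is optimal in all parameters at once: Gaussian PCA can require this many dual matrices, and every first-order algorithm for general losses requires this many queries. An additive guarantee covers families of unbounded variance, including the Poisson and exponential families.**

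## I. Introduction

Exponential family PCA [1] models a data matrix through a low-rank matrix of natural parameters. This allows dimensionality reduction to use a likelihood suited to binary, count or positive data. The cost is that the singular value decomposition (SVD) no longer solves the fitting problem.

Guo and Schuurmans [2] added a quadratic regularizer and dualized the reconstruction weights. Their main theorem states that the resulting minimization over codes can be exchanged with the maximization over a dual matrix, leaving a concave problem. In general, however, the exchange gives only a lower bound. Grussler, Rantzer and Giselsson [3] studied the same relaxation, noted that it can have a gap, and proved that it is exact when an eigengap is present at the dual optimum. Bertsimas, Cory-Wright and Pauphilet [4] close the gap by accumulating many dual matrices in an outer approximation method. We take the idea of using several dual matrices from their work. To our knowledge, no dimension-free bound on the number required has been published.

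Other guarantees either enlarge the rank or restrict the loss. For a general loss with condition number $\kappa$, greedy and local search methods [5], [6] compete with the best rank-$k$ matrix by using rank $O(k\min\{\kappa\log(1/\varepsilon),\kappa^2\})$. Approximation schemes that keep rank $k$ are known for weighted least squares with a low-rank weight matrix [7], and for entrywise $\ell_p$ losses with $p<2$ [8] or even $p>2$ [9]. We know of no such scheme for general exponential families or general smooth strongly convex losses.

In this paper we give one, and we show that its exponent cannot be improved. For a loss with condition number $\kappa$, the logarithm of the number of first-order queries needed for relative error $\varepsilon$ is
$$\Theta\big((\kappa-1)k^2/\varepsilon\big)$$
once $\varepsilon$ is below a constant multiple of $\min\{1,\kappa-1\}$. The same expression gives the worst-case number of dual matrices needed to repair the theorem of [2], again on a logarithmic scale.

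The algorithm moves along singular vectors of the gradient, as in [5], and guesses moves that approach an unknown subspace, as in the subspace approximation algorithms of [10], [11]. Two further ingredients give the sharp exponent. The number of bits guessed in a move is proportional to the progress it makes, and averaging dual matrices shrinks the search radius geometrically.

Section II sets up the problem and exhibits the gap. Section III proves the main theorem, and Section IV extends it to families of unbounded variance. Section V proves the matching lower bounds, and Section VI concludes.

## II. Preliminaries

Let $X$ be a $t\times n$ data matrix and let $1\le k\le\min\{t,n\}$. Throughout, $Z$ ranges over $t\times k$ matrices with $Z^\top Z=I$, and $W$ over $k\times n$ matrices. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $[B]_k$ for a rank-$k$ truncated SVD of $B$. Algorithms use exact real arithmetic and exact SVDs.

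### A. Exponential Family PCA

Let $A$ be the log normalizer of the family, and set $\mathcal A(\Theta)=\sum_i A(\Theta_{i:})$. For $\beta>0$ define
$$F(\Theta)=\mathcal A(\Theta)-\langle X,\Theta\rangle+\frac\beta2\|\Theta\|^2 .$$
Since $\|ZW\|=\|W\|$, the problem of [2] is, up to an additive constant,
$$p=\min_Z\min_W F(ZW)=\min_{\operatorname{rank}\Theta\le k}F(\Theta). \tag{1}$$

Let $M$ be the unconstrained minimizer of $F$. It solves a separate strongly convex problem in each row. We measure error relative to
$$\Delta=p-F(M),$$
the cost of the rank constraint. For Gaussian data $\Delta$ is proportional to the squared reconstruction error of PCA. For discrete data the full regularized negative log-likelihood is nonnegative, so error $\varepsilon\Delta$ also gives a $(1+\varepsilon)$-approximation of that objective.

### B. The Max-Min Reformulation

With $\mathcal A^*$ the Fenchel conjugate of $\mathcal A$, let
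$$\Phi(Z,U)=-\mathcal A^*(U)-\frac1{2\beta}\|Z^\top(X-U)\|^2 .$$
The Fenchel–Young inequality gives $\Phi(Z,U)\le F(ZW)$ for all $U$ and $W$. Theorem 1 of [2] asserts that
$$p=\max_U\min_Z\Phi(Z,U). \tag{2}$$

For a counterexample, take $t=n=2$, $k=\beta=1$, $X=I$ and $\mathcal A(\Theta)=\|\Theta\|^2/2$. Then $F(\Theta)=\|\Theta-I/2\|^2-1/2$, so $p=-1/4$. But for every $U$,
$$\min_Z\Phi(Z,U)\le-\tfrac12\|U\|^2-\tfrac14\|I-U\|^2\le-\tfrac13 .$$
The faulty step is [2, Lemma 5]. It treats a best response to the optimal $U$ as a solution of the relaxed minimization, which can be false when the best response is not unique.

We therefore replace the single matrix $U$ by a list $U_1,\dots,U_N$, and study the lower bound $\min_Z\max_j\Phi(Z,U_j)\le p$.

### C. Curvature

In Section III we assume only that $\mathcal A$ is convex on $\mathbb R^{t\times n}$ and has a $\lambda$-Lipschitz gradient. Put
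$$\delta=\lambda/\beta,\qquad \kappa=1+\delta .$$
The Hessian of $A$ is the covariance matrix of the family. Thus $\lambda=1/4$ is valid for independent Bernoulli features, and $\lambda=d^2/4$ is valid for any family whose support has diameter $d$. This covers multinomial models and finite Markov random fields. It also covers the kernelized empirical family of [2], with $\lambda=\max_i(XX^\top)_{ii}$.

More generally, any $\mu$-strongly convex function with $L$-Lipschitz gradient can be written as $F$ with $\beta=\mu$ and $\lambda=L-\mu$. An example is $\sum_{ij}w_{ij}(\Theta_{ij}-X_{ij})^2$ with arbitrary weights $w_{ij}\in[1,\kappa]$.

## III. Global Optimization

**Theorem 1:** Let $0<\varepsilon<1$. Given $M$, a deterministic algorithm computes a matrix $\hat\Theta$ of rank at most $k$ and matrices $U_1,\dots,U_N$ such that
$$F(\hat\Theta)-\varepsilon\Delta\ \le\ \min_Z\max_{j\le N}\Phi(Z,U_j)\ \le\ p\ \le\ F(\hat\Theta). \tag{3}$$
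If $\delta\le\varepsilon$, then $N=1$. Otherwise
$$N\le\exp(C\delta k^2/\varepsilon)$$
for an absolute constant $C$. In that case the same bound holds for the number of evaluations of $\mathcal A$ and $\nabla\mathcal A$, matrix operations and SVDs.

An SVD of $\hat\Theta$ gives the factors $Z$ and $W$. Only the first inequality in (3) requires proof. We establish five lemmas and then assemble the algorithm.

Normalize the objective by setting $f=(F-F(M))/\beta$ and $\omega=\Delta/\beta$. Then $f$ is $1$-strongly convex with $\kappa$-Lipschitz gradient, and
$$\tfrac12\|\Theta-M\|^2\le f(\Theta)\le\tfrac\kappa2\|\Theta-M\|^2 . \tag{4}$$
We use two standard facts about such a function $g$ on a Euclidean space [12]. First, $\|\nabla g\|^2\le2\kappa(g-\min g)$. Second, a gradient step of size $1/\kappa$ multiplies $g-\min g$ by at most $1-1/\kappa$.

Each dual matrix defines a quadratic model
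$$\ell_U(T)=\frac1\beta\Big(-\mathcal A^*(U)+\langle U-X,T\rangle+\frac\beta2\|T\|^2-F(M)\Big).$$
For a matrix $S$, write $U_S=\nabla\mathcal A(S)$ and $S^+=[S-\nabla f(S)/\kappa]_k$.

**Lemma 1:** The model $\ell_U(T)$ is concave in $U$ and is at most $f(T)$. Moreover,
$$\Phi(Z,U)=F(M)+\beta\min_W\ell_U(ZW), \tag{5}$$
$$\ell_{U_S}(T)=f(S)+\langle\nabla f(S),T-S\rangle+\tfrac12\|T-S\|^2, \tag{6}$$
$$f(S^+)\le\ell_{U_S}(T)+\tfrac\delta2\|T-S\|^2\quad\text{if }\operatorname{rank}T\le k. \tag{7}$$
In particular, $f(S^+)\le f(S)$ if $\operatorname{rank}S\le k$.

*Proof:* The first two claims follow from convexity of $\mathcal A^*$ and the Fenchel–Young inequality. The minimum in (5) is attained at $W=Z^\top(X-U)/\beta$. Since $\mathcal A^*(U_S)=\langle U_S,S\rangle-\mathcal A(S)$, the two quadratics in (6) have the same value, gradient and Hessian at $S$.

By smoothness, the right side of (7) is at least $f(T)$ for every $T$. Up to a constant it equals $\frac\kappa2\|T-S+\nabla f(S)/\kappa\|^2$, so $S^+$ minimizes it among matrices of rank at most $k$. This proves (7). ■

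Let $\tau=\frac12\|M-[M]_k\|^2$. By (4),
$$\tau\le\omega\le f([M]_k)\le\kappa\tau. \tag{8}$$
By (6), $\ell_{U_M}(T)=\frac12\|T-M\|^2\ge\tau$ whenever $\operatorname{rank}T\le k$. If $\delta\le\varepsilon$ or $\tau=0$, then (3) therefore holds with $\hat\Theta=[M]_k$ and the single dual matrix $U_M$. From now on assume $\delta>\varepsilon$ and $\tau>0$.

The algorithm searches over $t\times k$ matrices $Y$. Let $P_Y$ be the orthogonal projection onto the column space of $Y$. Starting from $S=P_YM$, perform
$$q=\lceil\kappa\ln(64\kappa\delta/\varepsilon)\rceil$$
updates $S\leftarrow S-P_Y\nabla f(S)/\kappa$. Call the result $S(Y)$, and put $G(Y)=(I-P_Y)\nabla f(S(Y))$.

**Lemma 2:** The matrix $S=S(Y)$ has rank at most $k$, and $G=G(Y)$ satisfies $G^\top Y=0$ and $\langle G,S\rangle=0$. Also
$$\|G\|^2\le2\kappa f(S),\qquad \|P_Y\nabla f(S)\|^2\le\varepsilon f(S)/32 .$$

*Proof:* All iterates lie in the subspace $\{\Theta:P_Y\Theta=\Theta\}$, which gives the first claims. The bound on $G$ follows from $\|G\|\le\|\nabla f(S)\|$.

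Let $\phi$ be the minimum of $f$ on this subspace. By (4), $f(P_YM)\le\frac\kappa2\|M-P_YM\|^2\le\kappa\phi$. The updates are gradient steps for the restriction of $f$ to the subspace. Hence
$$\|P_Y\nabla f(S)\|^2\le2\kappa(f(S)-\phi)\le2\kappa e^{-q/\kappa}\delta\phi\le\varepsilon f(S)/32 .\qquad■$$

Next we define the search steps. For $1\le r\le t$, let $Q_r$ contain the top $r$ eigenvectors of $G(Y)G(Y)^\top$. For $\rho>0$, a *$\rho$-move of weight $r$* is an update
$$Y\leftarrow Y+\frac{\rho\sqrt r}{2}\,\frac{Q_r\Gamma}{\|\Gamma\|},$$
where $\Gamma$ is a nonzero integer $r\times k$ matrix with $\sum_{ij}|\Gamma_{ij}|\le2rk$.

**Lemma 3:** Fix $Y_0$ and $\rho>0$.

(a) There are at most $2^{5kB}$ sequences of $\rho$-moves from $Y_0$ with total weight at most $B$, including the empty sequence.

(b) For every $t\times k$ matrix $Y^*$, some sequence of total weight at most $4\|Y^*-Y_0\|^2/\rho^2$ ends at a matrix $Y$ with $\|G(Y)^\top Y^*\|\le\rho\|G(Y)\|$.

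*Proof:* (a) With $d=rk$, there are at most $2^d\binom{3d}{d}\le16^d$ choices of $\Gamma$. There are $2^{\lfloor B\rfloor}$ sequences of positive integers with sum at most $B$. The total is at most $2^B16^{kB}\le2^{5kB}$.

(b) Suppose the desired inequality fails at the current $Y$. Put $G=G(Y)$ and $E=Y^*-Y$. Since $G^\top Y=0$, we have $\|G^\top E\|^2>\rho^2\|G\|^2$. Let $w_1\ge\dots\ge w_t$ be the eigenvalues of $GG^\top$, and let $w_{t+1}=0$. Summation by parts gives
$$\|G^\top E\|^2-\rho^2\|G\|^2=\sum_{r=1}^t(w_r-w_{r+1})\big(\|Q_r^\top E\|^2-r\rho^2\big).$$
So $\|Q_r^\top E\|>\rho\sqrt r$ for some $r$.

Let $\xi=Q_r^\top E/\|Q_r^\top E\|$ and $d=rk$. Obtain $\Gamma$ by rounding each entry of $2\sqrt d\,\xi$ toward zero. Since $\sum|\xi_{ij}|\le\sqrt d$, we have
$$\textstyle\sum|\Gamma_{ij}|\le2d,\qquad\|\Gamma\|\le2\sqrt d,\qquad\langle\Gamma,\xi\rangle\ge2\sqrt d-\sum|\xi_{ij}|\ge\sqrt d .$$
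Thus $\Gamma$ defines a move, and $\langle\Gamma/\|\Gamma\|,\xi\rangle\ge1/2$. This move decreases $\|E\|^2$ by
$$\rho\sqrt r\,\big\langle Q_r^\top E,\Gamma/\|\Gamma\|\big\rangle-r\rho^2/4\ \ge\ r\rho^2/4 .$$
Repeat while the inequality fails. Because $\|E\|^2\ge0$, the process stops within the stated total weight. ■

A useful dual matrix must bound $F(ZW)$ for all $W$ at once. The next lemma provides a single target $Y^*$ that controls the whole space $\{ZW\}$. For a matrix $S$ of rank at most $k$, use its SVD to fix a factorization $S=Y_SV_S^\top$, where $V_S$ is $n\times k$ with orthonormal columns.

**Lemma 4:** Let $D>0$, $\operatorname{rank}S\le k$ and $\|(I-ZZ^\top)S\|^2\le8D$. There is a matrix $Y^*$ with $\|Y^*-Y_S\|^2\le9D$ such that, for every $t\times n$ matrix $G$ and every $T=ZW$,
$$|\langle G,T\rangle|\le\sqrt k\,\|G^\top Y^*\|\big(1+\|T-S\|/\sqrt D\big).$$

*Proof:* Take a polar decomposition $Z^\top Y_S=HO$, with $H\succeq0$ and $O$ orthogonal. Set $c=\sqrt{D/k}$ and $Y^*=Z(H+cI)O$. Then
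$$\|Y^*-Y_S\|^2=c^2k+\|(I-ZZ^\top)S\|^2\le9D .$$
Let $g=\|G^\top Y^*\|$. Since $(H+cI)^2$ dominates both $H^2$ and $c^2I$, we have $\|G^\top ZH\|\le g$ and $\|G^\top Z\|\le g/c$. Finally, $T=ZHOV_S^\top+ZZ^\top(T-S)$, so Cauchy–Schwarz gives $|\langle G,T\rangle|\le\sqrt k\,g+(g/c)\|T-S\|$. ■

We now describe one stage of the search. Let $b>0$ and $\varepsilon b/4\le D\le b$, and set
$$\rho^2=\frac{D^2}{32\kappa kb},\qquad B=\frac{36D}{\rho^2}=\frac{1152\,\kappa kb}{D}. \tag{9}$$
Given a pair $(U,S)$ with $\operatorname{rank}S\le k$, enumerate all sequences of $\rho$-moves from $Y_S$ with total weight at most $B$. Each endpoint $Y$ gives a *child*
$$\big(\tfrac12(U+U_{S'}),\ S'\big),\qquad S'=S(Y).$$
For a fixed $Z$ and a fixed threshold $u$, call $(U,S)$ *$D$-good* if
$$\ell_U(T)\ge u-D+\tfrac18\|T-S\|^2\quad\text{for all }T=ZW. \tag{10}$$
The construction of the children does not depend on $Z$ or $u$.

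**Lemma 5:** Suppose $0\le u\le b$, and $f(S')\ge u$ for every child. If $(U,S)$ is $D$-good, then either $\min_W\ell_U(ZW)\ge u$, or some child is $(3D/4)$-good.

*Proof:* If $\|(I-ZZ^\top)S\|^2>8D$, the first alternative follows from (10). Otherwise take $Y^*$ from Lemma 4. By Lemma 3(b) and (9), some enumerated $Y$ satisfies $\|G^\top Y^*\|\le\rho\|G\|$, where $G=G(Y)$.

Put $S'=S(Y)$ and write $f(S')=u+x$ with $x\ge0$. Since $u\le b$ and $D\le b$, we have $D(u+x)/b\le D+x$. Fix $T=ZW$ and let $e=\|T-S\|$. Lemmas 2 and 4 give
$$
\begin{aligned}
|\langle G,T\rangle|&\le\rho\sqrt{2\kappa k(u+x)}\,\big(1+e/\sqrt D\big)\\
&\le\tfrac14\sqrt{D+x}\,\big(\sqrt D+e\big)\ \le\ \tfrac38(D+x)+\tfrac18e^2 .
\end{aligned}
$$
Lemma 2 and $\varepsilon\le4D/b$ give $\|P_Y\nabla f(S')\|^2\le(D+x)/8$. Therefore
$$|\langle P_Y\nabla f(S'),T-S'\rangle|\le\tfrac18(D+x)+\tfrac14\|T-S'\|^2 .$$
Substitute both bounds into (6), using $\langle G,S'\rangle=0$ and $x\ge0$:
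$$\ell_{U_{S'}}(T)\ge u-\tfrac12D-\tfrac18e^2+\tfrac14\|T-S'\|^2 .$$
Averaging with (10) cancels the terms in $e^2$. Concavity in $U$ then shows that this child is $(3D/4)$-good. ■

### A. Algorithm

Let $\alpha=4\delta/(1+4\delta)$, and let $J$ be the least integer with $\alpha(3/4)^J\le\varepsilon/4$. Since $\delta>\varepsilon$, we have $J\ge1$.

1. For each $b=2^i\tau$ with $1\le i\le1+\lceil\log_2\kappa\rceil$, grow a tree of depth $J$ from the root $(U_M,[M]_k)$. At depth $j<J$, generate children with $D=D_j:=(3/4)^jb$.
2. For every node $(U,S)$ of every tree, put both $U$ and $\alpha U+(1-\alpha)U_S$ on the dual list.
3. Among the matrices $S^+$ from all nodes, return one with the smallest objective as $\hat\Theta$.

For $j<J$ we have $(3/4)^j>\varepsilon/(4\alpha)>\varepsilon/4$, so $D_j$ lies in the range required in (9).

*Proof of Theorem 1:* Set $u=\min\{f(\hat\Theta),2\omega\}$. By Lemma 1, every node satisfies $f(S)\ge f(S^+)\ge u$. By (8), one of the trees has $2\omega\le b\le4\omega$. Fix that tree and an arbitrary $Z$.

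If $\operatorname{rank}T\le k$, then $\|T-[M]_k\|\le2\|T-M\|$. Hence $\ell_{U_M}(T)\ge\frac18\|T-[M]_k\|^2$, and the root is $b$-good. Apply Lemma 5 repeatedly. Either we meet a listed $U$ with $\min_W\ell_U(ZW)\ge u$, or we reach a $D_J$-good node $(U,S)$.

In the second case, (7) gives $\ell_{U_S}(T)\ge u-\frac\delta2\|T-S\|^2$ for all $T=ZW$. Combine this with (10), using weights $1-\alpha$ and $\alpha$. The quadratic terms cancel because $(1-\alpha)\delta/2=\alpha/8$. By concavity,
$$\min_W\ell_{\alpha U+(1-\alpha)U_S}(ZW)\ge u-\alpha D_J\ge u-\varepsilon\omega .$$
Thus, for every $Z$,
$$\max_j\min_W\ell_{U_j}(ZW)\ge u-\varepsilon\omega. \tag{11}$$
For an optimal $Z$ the left side is at most $\omega$. So $u\le(1+\varepsilon)\omega<2\omega$, which forces $u=f(\hat\Theta)$. Now (5) and (11) give (3).

It remains to count. Minimality of $J$ gives
$$J\le\sum_{j<J}(4/3)^j\le4(4/3)^{J-1}<16\alpha/\varepsilon .$$
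Since $\kappa\alpha\le4\delta$, the budgets (9) sum over the stages to $O(\delta k/\varepsilon)$. By Lemma 3(a), each tree has at most $(J+1)\exp(O(\delta k^2/\varepsilon))$ nodes. Every prefix of an enumerated sequence is also enumerated, so each node costs $O(q)$ operations of the listed kinds. Finally, $\kappa\le2\delta/\varepsilon$, so $J$, $q$ and the number of trees are bounded by a polynomial in $\delta/\varepsilon>1$. ■

An approximate minimizer $\tilde M$ suffices for computing the factorization. With $R=\nabla F(\tilde M)$, it is the exact minimizer for the data $X+R$. If $\tilde f$ is the normalized objective for those data, then
$$|F(\Theta)-F(\tilde M)-\beta\tilde f(\Theta)|=|\langle R,\Theta-\tilde M\rangle|\le\varepsilon\beta\tilde f(\Theta)+\frac{\|R\|^2}{2\beta\varepsilon}.$$
For $\varepsilon\le1/2$, running the algorithm on $X+R$ therefore gives $F(\hat\Theta)-p=O(\varepsilon\Delta+\|R\|^2/(\beta\varepsilon))$.

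## IV. Unbounded Variance

The Poisson family has log normalizer $a(\theta)=e^\theta$, and the exponential distribution has $a(\theta)=-\log(-\theta)$ on $\theta<0$. Neither has a finite $\lambda$, and the second also constrains every entry of $\Theta$. We handle such families by truncating the loss and then repairing the solution.

**Theorem 2:** Let $a$ be a closed convex function whose domain is an open interval, on which it is twice continuously differentiable. Let $\mathcal A(\Theta)=\sum_{ij}a(\Theta_{ij})$, and fix $k$, $\beta$, $s>0$ and $0<\eta\le1$. For every $X$ with $|X_{ij}|\le s$, a deterministic algorithm achieves (3) with $\eta tn$ in place of $\varepsilon\Delta$. The list size is bounded independently of $t$ and $n$. The number of operations, counting scalar convex minimizations as operations, is polynomial in $t$ and $n$.

*Proof:* Fix $\theta_0$ in the domain. For a compact interval $K$ in the domain with $\theta_0$ in its interior, let $a_K$ equal $a$ on $K$ and continue along its tangent lines outside $K$. Define
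$$\varphi_K(\theta,x)=a_K(\theta)-x\theta+\tfrac\beta2\theta^2,\qquad F_K(\Theta)=\sum_{ij}\varphi_K(\Theta_{ij},X_{ij}).$$
Every $a_K$ lies above the tangent at $\theta_0$. So there is a constant $c\ge1$, independent of $K$, such that for $|x|\le s$,
$$\varphi_K(\theta,x)\ge\beta\theta^2/4-c,\qquad\varphi_K(\theta_0,x)\le c. \tag{12}$$
The untruncated entry loss tends to infinity at both ends of the domain, uniformly in $|x|\le s$. Given $\Lambda>c$, we can thus choose $K$ so that the loss is at least $\Lambda$ at both endpoints. By convexity, $\varphi_K\ge\Lambda$ outside $K$. We fix $\Lambda$ at the end.

Apply Theorem 1 to $F_K$ with $\varepsilon=\eta/(4c)$, and call the primal output $\Theta$. The dual matrices are convex combinations of gradients, so their entries lie in $a'(K)$. On that interval $a_K^*=a^*$, so these matrices give the same values of $\Phi$ for $F_K$ and for $F$.

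The constant matrix with entries $\theta_0$ has rank at most one. By (12), the truncated problem therefore has optimum at most $ctn$, and its rank constraint costs at most $2ctn$. Hence
$$F_K(\Theta)\le\min_Z\max_j\Phi(Z,U_j)+\eta tn/2\le2ctn .$$
It suffices to find $\Theta'$ of rank at most $k$, with all entries in $K$, such that
$$F_K(\Theta')\le F_K(\Theta)+\eta tn/2. \tag{13}$$

By (12), $\|\Theta\|^2\le12ctn/\beta$. Rescaling an SVD, write $\Theta_{ij}=\langle y_i,v_j\rangle$ with $y_i,v_j\in\mathbb R^k$, where the averages of $\|y_i\|^2$ and of $\|v_j\|^2$ are at most $R^2:=\max\{12c/\beta,k\}$.

Take $\gamma>0$ with $\gamma^2(R^2+1)<1$. Partition the ball of radius $1/\gamma$ in $\mathbb R^k$ into $h$ cells of diameter at most $\gamma$. Call row $i$ *exceptional* if $y_i$ is outside the ball, or if its cell contains fewer than $\gamma^2t/h$ rows. At most a fraction $\gamma^2(R^2+1)$ of the rows are exceptional. Group the other rows by cell, and add all exceptional rows to one of these groups. Treat the columns in the same way.

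Choose a uniformly random representative of each group, independently. Let $i'$ and $j'$ be the representatives of row $i$ and column $j$, and set $\Theta'_{ij}=\Theta_{i'j'}$. This matrix has rank at most $k$. If $(i,j)$ is uniformly random, then so is $(i',j')$. Hence the terms $a_K(\theta)+\beta\theta^2/2$ have the same total in expectation for $\Theta'$ as for $\Theta$.

For the linear term, note that $\|y_i-y_{i'}\|\le\gamma$ unless $i$ or $i'$ is exceptional. Cauchy–Schwarz gives
$$\mathbb E\|y_i-y_{i'}\|\le\gamma\big(1+2R\sqrt{2R^2+2}\big),$$
and the same holds for the columns. Since rows and columns are sampled independently,
$$\mathbb E|\Theta_{ij}-\Theta_{i'j'}|\le2R\gamma\big(1+2R\sqrt{2R^2+2}\big).$$
Choose $\gamma$ so that this is at most $\eta/(2s)$. Then (13) holds in expectation. Each term of $F_K(\Theta')$ depends on only two representatives, so the method of conditional expectations finds a choice satisfying (13) in polynomial time. In particular, $F_K(\Theta')\le3ctn$.

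Every entry of $\Theta'$ is repeated at least $\gamma^4tn/h^2$ times. An entry outside $K$ would thus force $F_K(\Theta')\ge(\gamma^4\Lambda/h^2-c)tn$. The numbers $c$, $\gamma$ and $h$ do not depend on $K$, so we may fix $\Lambda>4ch^2/\gamma^4$ in advance, which excludes such an entry. Hence $F(\Theta')=F_K(\Theta')$, and we return $\Theta'$. ■

## V. Lower Bounds

We now show that the exponent in Theorem 1 is optimal, both for the length of the list and for the number of queries. The second bound follows the classical strategy of hiding a region of low objective value from the algorithm [13]. Here the region must be hidden without losing convexity or smoothness.

**Theorem 3:** There is an absolute constant $c>0$ with the following property. Let $k\ge1$, $\lambda,\beta>0$ and $0<\varepsilon\le\delta/(18\kappa)$. Put
$$t=n=m=\lfloor\delta k/(2\varepsilon)\rfloor,\qquad X=(\lambda+\beta)I,\qquad N_0=\exp(c\delta k^2/\varepsilon).$$

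(a) For the Gaussian family $\mathcal A(\Theta)=\lambda\|\Theta\|^2/2$, every list with $\min_Z\max_j\Phi(Z,U_j)\ge p-\varepsilon\Delta$ has at least $N_0$ members.

(b) Consider a randomized algorithm that is given $X$ and $M$ and queries values and gradients of $\mathcal A$. Suppose that for every convex $\mathcal A$ with $\lambda$-Lipschitz gradient it returns, with probability at least $1/2$, a matrix of rank at most $k$ and objective at most $p+\varepsilon\Delta$. Then it makes at least $N_0/2-1$ queries in the worst case.

Dividing $F$ by $\beta$, we may assume $\beta=1$, so that $\lambda=\delta$ and $X=\kappa I$. The hypothesis on $\varepsilon$ gives $m\ge8\kappa k$ and $m-2\ge\delta k/(3\varepsilon)$.

Let $Z$ consist of the first $k$ columns of a Haar random $O\in SO(m)$, and let $\Pi=ZZ^\top$. Define
$$\mathcal K_0=\{S:\|S\|_{\rm op}\le1\},\qquad\mathcal K_\Pi=\Big\{S\in\mathcal K_0:\langle S,\Pi\rangle\le\frac km\operatorname{tr}S+\frac k8\Big\},$$
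$$\Psi(S,T)=\delta\langle S,T\rangle-\tfrac\delta2\|S\|^2-\kappa\operatorname{tr}T+\tfrac12\|T\|^2 .$$

**Lemma 6:** For a suitable absolute $c>0$, every fixed $S\in\mathcal K_0$ satisfies $\Pr[S\notin\mathcal K_\Pi]\le1/N_0$. Moreover, there is a number $\zeta>0$ such that, for every $\Pi$,
$$\max_{S\in\mathcal K_\Pi}\Psi(S,\zeta\Pi)<-\kappa k/2-\varepsilon\kappa m/2. \tag{14}$$

*Proof:* We use concentration of Haar measure [14, Theorem 5.17]. If $g$ is $L$-Lipschitz on $SO(m)$ in the Frobenius norm, then
$$\Pr[g\ge\mathbb Eg+s]\le\exp\big(-(m-2)s^2/(24L^2)\big).$$
The function $O\mapsto\langle S,\Pi\rangle$ is $2\sqrt k$-Lipschitz and has mean $(k/m)\operatorname{tr}S$. Taking $s=k/8$ gives the first claim.

Let $\nu=\delta k/m$, so that $\kappa\nu\le\delta/8$ and $\nu\le1/8$. Completing the square gives $(\zeta k/m)\operatorname{tr}S-\|S\|^2/2\le\zeta^2k^2/(2m)$. Hence, for $S\in\mathcal K_\Pi$,
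$$\Psi(S,\zeta\Pi)\le k\Big(\frac{1+\nu}2\zeta^2-\big(1+\tfrac78\delta\big)\zeta\Big).$$
Choose $\zeta=(1+\frac78\delta)/(1+\nu)$. Since
$$\big(1+\tfrac78\delta\big)^2-\kappa(1+\nu)\ge\tfrac58\delta+\tfrac{49}{64}\delta^2\ge\tfrac58\delta\kappa,$$
we obtain $\Psi(S,\zeta\Pi)\le-\kappa k/2-\frac5{18}\delta\kappa k$. This proves (14), because $\varepsilon\kappa m/2\le\delta\kappa k/4$. ■

*Proof of Theorem 3(a):* Here $F(\Theta)=\frac\kappa2\|\Theta-I\|^2-\kappa m/2$. So $p=-\kappa k/2$ and $\Delta\le\kappa m/2$. Writing a dual matrix as $U=\delta S$, we have
$$\Phi(Z,\delta S)=\min_W\Psi(S,ZW)=-\tfrac\delta2\|S\|^2-\tfrac12\|Z^\top(\kappa I-\delta S)\|^2 .$$

We first show that $S$ may be assumed to lie in $\mathcal K_0$. Let $\kappa I-\delta S$ have singular values $\kappa-\delta x_i\ge0$ and left singular vectors $z_i$. Put $\pi_i=\|Z^\top z_i\|^2\in[0,1]$. The trace of a matrix is at most the sum of its singular values, so $\|S\|^2\ge\sum_ix_i^2$. Therefore
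$$\Phi(Z,\delta S)\le-\tfrac12\sum_i\big(\delta x_i^2+\pi_i(\kappa-\delta x_i)^2\big).$$
Each summand is nonincreasing for $x_i\le0$ and nondecreasing for $x_i\ge1$. Let $x_i'$ be $x_i$ clipped to $[0,1]$, and set $S'=\sum_ix_i'z_iz_i^\top\in\mathcal K_0$. Then $\Phi(Z,\delta S')\ge\Phi(Z,\delta S)$ for every $Z$, as required.

Now take a list $\delta S_1,\dots,\delta S_N$ with all $S_j\in\mathcal K_0$ and $N<N_0$. By Lemma 6 and a union bound, some $Z$ has every $S_j\in\mathcal K_\Pi$. For this $Z$, (14) gives
$$\max_j\Phi(Z,\delta S_j)\le\max_j\Psi(S_j,\zeta\Pi)<p-\varepsilon\Delta .\qquad■$$

*Proof of Theorem 3(b):* For $\mathcal K=\mathcal K_0$ or $\mathcal K=\mathcal K_\Pi$, consider
$$\mathcal A(\Theta)=\delta\max_{S\in\mathcal K}\big(\langle S,\Theta\rangle-\tfrac12\|S\|^2\big).$$
This function is convex. Its gradient is $\delta$ times the Euclidean projection of $\Theta$ onto $\mathcal K$, and so is $\delta$-Lipschitz. Denote the corresponding objectives by $F_0$ and $F_\Pi$; each equals $\max_{S\in\mathcal K}\Psi(S,\cdot)$.

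Both sets contain $I$, so both objectives have minimizer $M=I$ and minimum $-\kappa m/2$. As $F_\Pi(0)=0$, the problem $F_\Pi$ has $\Delta\le\kappa m/2$. By (14), a successful output for $F_\Pi$ must have objective strictly below $-\kappa k/2$.

No matrix of rank at most $k$ has such a value under $F_0$. Indeed, let $\Theta=P\Sigma Q^\top$ be a compact SVD of rank $r\le k$. Taking $S=PQ^\top$ gives
$$F_0(\Theta)\ge\sum_{i\le r}\big(\tfrac12\sigma_i^2-\sigma_i-\tfrac12\delta\big)\ge-\kappa k/2 .$$

Suppose the algorithm makes at most $N$ queries. Fix its random choices and run it on $F_0$. Project its queries and its output onto $\mathcal K_0$. By Lemma 6, with probability at least $1-(N+1)/N_0$ over $\Pi$, all these projections lie in $\mathcal K_\Pi$. In that event the two losses have the same values and gradients at the queries and at the output. The algorithm then behaves identically on $F_\Pi$, and fails. Averaging over its random choices gives $(N+1)/N_0\ge1/2$. ■

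## VI. Conclusion

One dual matrix does not in general determine the optimum of regularized exponential family PCA. For families of bounded variance, a list of $\exp(O(\lambda k^2/(\beta\varepsilon)))$ dual matrices determines it to relative error $\varepsilon$, and this exponent is optimal. The same exponent is the first-order query complexity of rank-constrained minimization for smooth strongly convex losses.

The constants in our algorithm are large, and we make no claim about its practical speed. The query lower bound uses losses that are not row-separable log normalizers, so a particular family such as the Bernoulli may admit a faster algorithm. We also leave open whether the additive guarantee of Theorem 2 can be made relative to $\Delta$.
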